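# The Copy Complexity of the Quantum Hockey-Stick Divergence at Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum hockey-stick divergence $E_t(\rho\|\sigma)$ governs asymmetric state discrimination and quantum differential privacy. Liu and Shi recently gave a dimension-independent estimator for a smoothed version $E_t^{(\eta)}$. We show that $O(t^2(\varepsilon^{-2}+\eta^{-1}))$ copies in total suffice for this task at precision $\varepsilon$. This is optimal for $\eta\ge\varepsilon^2$, and optimal up to logarithms otherwise. We then remove the smoothing. For states of rank at most $r$, the copy complexity of $E_t$ is
$$\Theta\Big(\min\Big\{\frac{t\,r^2}{\varepsilon^2\ln^2r},\ \frac{t^2r^2}{\varepsilon^4\ln^4r}\Big\}\Big),$$
uniformly in $t$, $r$ and $\varepsilon$. If only $\rho$ has bounded rank, the complexity is $\widetilde\Theta(t^2r^2/\varepsilon^2)$. At $t=1$, we obtain the optimal rate for trace distance with a rank assumption on just one state.

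## I. Introduction

For two probability distributions, the hockey-stick divergence measures how much of the first is not covered by $t$ times the second. Its estimation from samples has been studied through polynomial approximation [1,2]. The quantum version, $E_t(\rho\|\sigma)=\mathrm{Tr}(\rho-t\sigma)_+$, is due to Sharma and Warsi [3]. It characterizes quantum differential privacy with $t=e^{\epsilon_{\rm DP}}$ [4]. Since the threshold is exponential in the privacy parameter, the dependence of an estimator's cost on $t$ matters.

Liu and Shi [5] estimate a regularized divergence $E_t^{(\eta)}$. For fixed $t$, their main theorem prescribes $\widetilde O(\varepsilon^{-2})$ circuits of depth $O(\eta^{-3/4}\varepsilon^{-1/2})$. Each step consumes a fresh copy, so their working point $\eta=\varepsilon^2$ costs $\widetilde O(\varepsilon^{-4})$ copies.

More is known about the trace distance $E_1$ of two states of rank at most $r$. The bound $\widetilde O(r^2/\varepsilon^5)$ of Wang and Zhang [6], used for privacy auditing in [7], was lowered to $O(r^2/\varepsilon^2)$ by Lowe and Tan [8]. Chen, Gao and Wang [9] then reached the order
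$$\mathcal N(r,\varepsilon):=r^2\min\{(\varepsilon\ln r)^{-2},(\varepsilon\ln r)^{-4}\},$$
which matches Wang's lower bound [10]. For fixed $t$, Patel [11] showed that $\widetilde\Theta(r/\varepsilon)$ queries to purification oracles are needed when one state has low rank. None of these results determines the role of the threshold. We therefore ask: *how many copies of each state are needed, as a joint function of the threshold, the precision, and the rank or smoothing level?*

We give three answers. Theorem 1 treats the target of Liu and Shi and lowers the cost at their working point to the optimal $\Theta(\varepsilon^{-2})$, with circuits of polynomial size. Theorem 2 shows that the true divergence of two rank-$r$ states takes $\Theta(\mathcal N(r,\varepsilon))$ copies of $\rho$ and $\Theta(\mathcal N(r,\varepsilon/\sqrt t))$ copies of $\sigma$. Theorem 3 drops the assumption on $\sigma$. This costs only a constant factor for bounded $t$, but it forces quadratic growth in $t$, up to logarithms.

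Section II sets the notation. Section III gives the algorithm and the theorems, Section IV compares them with earlier work, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

*Notation.* Throughout, $t\ge1$, $r\ge2$, $0<\eta\le1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small universal constant. The constants $c,C>0$, and those implicit in $O,\Omega,\Theta$, are universal unless we say that $t$ is fixed. A tilde hides logarithms. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\mathrm{Re}\,Z=(Z+Z^*)/2$. Put
$$A_1=\rho,\qquad A_2=t\sigma,\qquad t_1=1,\qquad t_2=t,\qquad H=A_1-A_2 .$$
Let $D$ be the rank of $\rho+\sigma$. In the analysis of our estimators, all matrices are restricted to its support.

To *estimate* a quantity means to output it within $\varepsilon$ with probability at least $2/3$. A median of $O(\ln(1/\beta))$ repetitions lowers the failure probability to $\beta$. Each lower bound on the copies of one state holds however many copies of the other are supplied.

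*Spectrally regularized divergence.* Following [5], let
$$E_t^{(\eta)}=\mathrm{Tr}\,g_\eta(H),\qquad g_\eta(x)=\frac x2\Big(1+\operatorname{erf}\frac{x}{2\sqrt\eta}\Big).$$

*Spectral form.* We use a theorem of Heinävaara [12]. For Hermitian matrices $A_1,A_2$ there is a positive measure $\mu$ on $\mathbb R^2$ such that
$$\int f(xa+yb)\,d\mu(a,b)=\int_0^1\frac{1-u}{u}\,\mathrm{Tr}f\big(u(xA_1+yA_2)\big)\,du$$
for all real $x,y$ and all measurable $f$ with $f(0)=0$ and $f(s)/s$ locally integrable.

Taking $f$ supported on half-lines shows that our $\mu$ is carried by $[0,1]\times[0,t]$. Taking powers shows that $\int(a+b)\,d\mu<\infty$ and
$$E_t=2\int(a-b)_+\,d\mu,\qquad \int\sqrt a\,d\mu=\tfrac43\mathrm{Tr}\sqrt\rho\le\tfrac43\sqrt{\operatorname{rank}\rho}.\tag{1}$$
For $\zeta\in\mathbb C^2$, analytic continuation gives
$$\int(e^{-\zeta_1a-\zeta_2b}-1)\,d\mu=\int_0^1\frac{1-u}{u}\,\mathrm{Tr}\big(e^{-u(\zeta_1A_1+\zeta_2A_2)}-I\big)\,du.\tag{2}$$

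## III. Algorithm and main theorems

**Theorem 1 (performance guarantee).** *For arbitrary states, $E_t^{(\eta)}$ can be estimated from*
$$O(\varepsilon^{-2}+\eta^{-1})\ \text{copies of }\rho\quad\text{and}\quad O\big(t^2(\varepsilon^{-2}+\eta^{-1})\big)\ \text{copies of }\sigma .$$
*The circuit has size polynomial in $t$, $1/\varepsilon$, $1/\eta$ and the number of qubits. Conversely, every estimator that works in all dimensions needs*
$$\Omega\Big(\frac{t_p^2}{\varepsilon^2}+\frac{t_p^2}{\eta\ln^4(2t_p/\eta)}\Big)$$
*copies of $\rho$ (for $p=1$) and of $\sigma$ (for $p=2$).*

The estimators behind all three theorems are built in the same three steps.

*Step 1: Poisson sampling.* Choose rates $\lambda_1,\lambda_2$ and take independent numbers $N_p\sim\mathrm{Poisson}(t_p\lambda_p)$ of copies of the two states. The data are then in the state $\Phi(\lambda_1A_1)\otimes\Phi(\lambda_2A_2)$, where
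$$\Phi(Y)=e^{-\mathrm{Tr}\,Y}\bigoplus_{N\ge0}\frac{Y^{\otimes N}}{N!}.$$

*Step 2: exponential traces.* For $\zeta\in\mathbb C^2$, give register $j$ the weight $w_j=-\zeta_p/\lambda_p$, where $p$ is the type of its state. Let $V(j_1,\dots,j_k)$ be the cyclic shift of the listed registers, and define
$$X_\zeta=\sum_{k\ge1}\frac1{k!}\sum_{j_1,\dots,j_k\ \rm distinct}w_{j_1}\cdots w_{j_k}V(j_1,\dots,j_k).\tag{3}$$
Then $X_\zeta^*=X_{\bar\zeta}$ and $\|X_\zeta\|\le\prod_j(1+|w_j|)-1$.

Call $\widehat X(Y_1,Y_2)=\mathrm{Tr}[X\,\Phi(\lambda_1Y_1)\otimes\Phi(\lambda_2Y_2)]$ the *symbol* of $X$. The trace of a cyclic shift against a tensor product is the trace of the product of the factors. Summing over $N_1,N_2$ therefore gives, for all complex matrices $Y_1,Y_2$,
$$\widehat X_\zeta(Y_1,Y_2)=\mathrm{Tr}\big(e^{-\zeta_1Y_1-\zeta_2Y_2}-I\big).\tag{4}$$

*Step 3: integral representation.* For a real weight $\chi$, put
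$$f_\chi(x)=\frac x2+\int_0^\infty\frac{\chi(y)}{\pi y^2}(1-\cos xy)\,dy,\qquad
X[\chi]=\frac{\mathrm{Tr}H}2-\int_0^\infty\frac{\chi(y)}{\pi y^2}\,\mathrm{Re}\,X_{(-iy,\,iy)}\,dy.\tag{5}$$
The constant $\mathrm{Tr}H=1-t$ is known, and by (4) the observable $X[\chi]$ has mean $\mathrm{Tr}f_\chi(H)$. Integration by parts in $\operatorname{erf}(x/2\sqrt\eta)=\frac2\pi\int_0^\infty e^{-\eta y^2}y^{-1}\sin(xy)\,dy$ shows that $f_\chi=g_\eta$ for
$$\chi(y)=\chi_\eta(y):=(1+2\eta y^2)e^{-\eta y^2}.$$
Theorem 1 uses a truncation of this weight. Theorems 2 and 3 use other superpositions of the $X_\zeta$, specified in their proofs.

> **Algorithm.**
> 1. Draw $N_1,N_2$. Abort if either exceeds twice its mean.
> 2. Measure the chosen superposition of the $X_\zeta$ on $\rho^{\otimes N_1}\otimes\sigma^{\otimes N_2}$.
> 3. Return the outcome.

The Poisson means will exceed a large constant, so the algorithm aborts with probability at most $0.01$. By Chebyshev's inequality, it suffices to prove bias at most $\varepsilon/4$ and standard deviation at most $\varepsilon/20$.

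*Shallow circuits.* This algorithm holds all copies at once. A variant of Step 2 runs in the hardware model of [5] and has no discretization bias.

**Proposition 1 (two registers).** *Fix $t$. There is a randomized Hadamard test, on one ancilla, one working register and one register for fresh copies, whose weighted output has mean exactly $E_t^{(\eta)}$ and variance $O(\ln^2(2/\eta))$. It uses $O(1/\eta)$ partial-SWAP steps on average, independently of $\varepsilon$. Faults of probability $\gamma$ per step shift its mean by $O(\gamma/\eta)$.*

We now turn to the divergence itself.

**Theorem 2 (exact order at every threshold).** *If $\rho$ and $\sigma$ have rank at most $r$, then*
$$\Theta\big(\mathcal N(r,\varepsilon)\big)\ \text{copies of }\rho\quad\text{and}\quad\Theta\big(\mathcal N(r,\varepsilon/\sqrt t)\big)\ \text{copies of }\sigma$$
*are necessary and sufficient to estimate $E_t$. One estimator attains both bounds in every ambient dimension. The lower bounds already hold in dimension $r$.*

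Thus the cost is quadratic in $t$ up to $t\asymp(\varepsilon\ln r)^2$ and linear beyond that point.

When $\sigma$ has large rank, its many small eigenvalues can make the smoothing bias large. Their contribution can be estimated and subtracted.

**Lemma 1 (gap compensation).** *If $\operatorname{rank}\rho\le r$ and $f$ is continuously differentiable, then*
$$\big|\mathrm{Tr}f(H)-\mathrm{Tr}f(-t\sigma)-E_t\big|\le r\int_{\mathbb R}|f'(x)-\mathbf 1_{x>0}|\,dx .$$

For $f=g_\eta$ the right side is $Cr\sqrt\eta$. The circuits of Theorem 1, run with and without the copies of $\rho$, therefore estimate $E_t$ from $O(t^2r^2/\varepsilon^2)$ copies. The next theorem improves this count and shows that the factor $t^2$ is needed.

**Theorem 3 (one rank assumption).** *If $\operatorname{rank}\rho\le r$ and $\sigma$ is arbitrary, then $O(\mathcal N(r,\varepsilon))$ copies of $\rho$ and $O(t^2\mathcal N(r,\varepsilon))$ copies of $\sigma$ suffice to estimate $E_t$. Every estimator needs*
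$$\Omega\Big(\frac{t^2r^2}{\varepsilon^2\ln^4(tr/\varepsilon)}\Big)\ \text{copies of }\sigma .$$

By Theorem 2, the count for $\rho$ is always optimal. The count for $\sigma$ is optimal up to constants when $t$ is bounded. The same holds when $\varepsilon$ is fixed and $t$ is at most a fixed power of $r$.

## IV. Comparison and performance

*Comparison.* The table lists total numbers of copies.

| Task | Earlier upper bound | This paper |
|---|---|---|
| $E_t^{(\eta)}$, fixed $t$, $\eta=\varepsilon^2$ | $\widetilde O(\varepsilon^{-4})$ [5] | $\Theta(\varepsilon^{-2})$ |
| $E_t$, both ranks at most $r$ | $O(\mathcal N(r,\varepsilon/t))$, from [9] | $\Theta(\mathcal N(r,\varepsilon/\sqrt t))$ |
| $E_t$, $\operatorname{rank}\rho\le r$, fixed $t$ | $\widetilde O(r^2/\varepsilon^2)$, from [11] and lifting [13] | $\Theta(\mathcal N(r,\varepsilon))$ |

The second row uses the identity $E_t(\rho\|\sigma)=tE_1(\rho'\|\sigma)-(t-1)$ with $\rho'=(\rho/t)\oplus(1-1/t)$. For $\varepsilon\ln r\le1$ this reduction loses a factor $t$. Tomography can avoid that loss, but it remains quadratic in $r$.

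The lower bound in Theorem 1 also shows that the total $\widetilde O(\eta^{-3/4}\varepsilon^{-5/2})$ implied by [5] cannot hold uniformly as $\eta\to0$. The error budget there includes the Trotter error but omits the error of density-matrix exponentiation.

*Origin of the tools.* The operator (3) is a quantum U-statistic [14], of the kind used in [9]. Lemma 2 is a form of Bargmann's isometry [15]. The permutation count in Lemma 3 parallels [9, Lemma 4.2]. Lemma 1 combines the low-rank perturbation bound of [9, Lemma 2.4] with the subtraction used in [11]. Lemma 6 is Wang's Haar-random moment encoding [10], reproved here with a freely chosen background level. Proposition 1 builds on density-matrix exponentiation [16] and is close in spirit to its virtual version [17].

Two further ingredients give Theorem 2. The first is a variance bound for dissipative exponentials, in which the rank can replace the large trace of $t\sigma$. The second is a smoothing in the variables $\sqrt a,\sqrt b$, transferred to noncommuting states by Heinävaara's measure.

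*Hardware requirements.* The copy-optimal estimators use collective measurements, and we do not claim that they suit present devices. Theorems 2 and 3 concern copies only and assert no gate bound.

## V. Conclusion

We have determined, up to universal constants and at every threshold, how many copies of each of two low-rank states are needed to estimate their hockey-stick divergence. For the regularized divergence, and under a single rank assumption, our bounds are tight up to logarithms everywhere and up to constants in the stated ranges. It remains open to close these logarithmic gaps, and to decide whether a constant number of registers can attain the optimal counts.

## Appendix: Detailed proofs

Sections 1–4 prove the upper bounds, Section 5 proves the lower bounds, and Section 6 treats the circuits. The variance bounds use only $A_p\ge0$ and $\mathrm{Tr}A_p\le t_p$. They therefore also apply to the *$\rho$-free version* of an observable, which discards the copies of $\rho$ and corresponds to $A_1=0$.

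### 1. Auxiliary lemmas

**Proof of Lemma 1.** Put $e(x)=f(x)-x_+$, and let $n_M(x)$ count the eigenvalues of $M$ above $x$. The quantity to be bounded is
$$\mathrm{Tr}\,e(H)-\mathrm{Tr}\,e(-t\sigma)=\int e'(x)\big(n_H(x)-n_{-t\sigma}(x)\big)\,dx .$$
Interlacing gives $0\le n_H-n_{-t\sigma}\le r$. ∎

Let $G,G_1,G_2$ be independent $D\times D$ matrices of independent standard complex Gaussians. Wick's formula reads
$$\mathbb E|\mathrm{Tr}(TG^{\otimes k})|^2=\sum_{\pi\in S_k}\mathrm{Tr}(T\pi T^*\pi^{-1})\le k!\,\|T\|_2^2,\tag{6}$$
with equality when $T$ commutes with all permutations. Homogeneous holomorphic polynomials of different degrees are orthogonal.

**Lemma 2 (Gaussian formula for the variance).** *Let $X=\bigoplus X_{N_1,N_2}$ be Hermitian and invariant under permutations of registers of equal type. Suppose that $\|X_{N_1,N_2}\|$ grows at most exponentially. With $\Delta_p=(A_p/\lambda_p)^{1/2}G_p$,*
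$$\mathrm{Var}\,X=\mathbb E\big|\widehat X(A_1+\Delta_1,A_2+\Delta_2)-\widehat X(A_1,A_2)\big|^2 .$$

**Proof.** Subtracting a constant, assume that $X$ has mean zero. Put $\tau_p=\lambda_pA_p$ and $W_p=\tau_p^{1/2}+G_p$. The perturbed symbol equals $\exp(-\sum_p\mathrm{Tr}\,\tau_p^{1/2}W_p)\,P(W_1,W_2)$, where
$$P(W_1,W_2)=\sum_{N_1,N_2}\frac{\mathrm{Tr}\big[X_{N_1,N_2}\,(\tau_1^{1/2}W_1)^{\otimes N_1}\otimes(\tau_2^{1/2}W_2)^{\otimes N_2}\big]}{N_1!\,N_2!}.$$
The growth assumption makes this series converge in $L^2$. The law of $W_p$ has density $\exp(2\,\mathrm{Re}\,\mathrm{Tr}\,\tau_p^{1/2}W_p-\mathrm{Tr}\,\tau_p)$ relative to that of $G_p$. The right side of the lemma is thus $e^{-\mathrm{Tr}\tau_1-\mathrm{Tr}\tau_2}\,\mathbb E|P(G_1,G_2)|^2$. By orthogonality and the equality case of (6), applied to each type, this equals $\mathrm{Tr}[X^2\,\Phi(\tau_1)\otimes\Phi(\tau_2)]$. ∎

For $X_\zeta$, the perturbation $\zeta_1\Delta_1+\zeta_2\Delta_2$ has the law of $\Sigma^{1/2}G$ with $\Sigma=\sum_p|\zeta_p|^2A_p/\lambda_p$. We split the perturbed symbol into its constant, linear and nonlinear parts in $(G_1,G_2)$. Superpositions are handled by Minkowski's inequality.

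**Lemma 3 (dissipative exponentials).** *Let $\mathrm{Re}\,Z\ge0$ and $\Sigma\ge0$. Let $T_k$ be the part of $\mathrm{Tr}\exp(-Z-\Sigma^{1/2}G)$ of degree $k\ge1$ in $G$.*

*(a) $\mathbb E|T_k|^2\le(\mathrm{Tr}\,\Sigma)^k/k!$.*

*(b) Let $L\ge1$ and $0<h\le1$. Suppose that $\Sigma\le\frac12\mathrm{Re}\,Z$ and $\Sigma=\Sigma'+\Sigma''$, where $\Sigma',\Sigma''\ge0$ satisfy*
$$\mathrm{Tr}\,\Sigma'\le hL^2,\qquad \Sigma''\le\frac{hL}{D}\,\mathrm{Re}\,Z .$$
*Then $\|T_1\|_{L^2}\le eL\sqrt h$ and $\sum_{k\ge2}\|T_k\|_{L^2}\le he^{CL}$.*

**Proof.** (a) The matrices $e^{-\theta Z}$, $\theta\ge0$, are contractions. The Dyson series writes $T_k$ as an integral, over a simplex of volume $1/k!$, of terms $\pm\mathrm{Tr}\prod_{j=1}^k(B_j\Sigma^{1/2}G)$ with contractions $B_j$. By (6), each term has second moment at most $k!(\mathrm{Tr}\,\Sigma)^k$.

(b) Differentiating $e^{-\theta Z}e^{-\theta Z^*}$ gives
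$$\int_0^\infty e^{-\theta Z}(\mathrm{Re}\,Z)e^{-\theta Z^*}d\theta\le\tfrac12I .\tag{7}$$
Hence
$$\mathcal I:=\int_0^\infty e^{-2\theta}\|e^{-\theta Z}\Sigma^{1/2}\|_2^2\,d\theta\le\tfrac12hL^2+\tfrac12hL\le hL^2 .$$
The norm in the integrand is nonincreasing in $\theta$, so $\mathbb E|T_1|^2=\|e^{-Z}\Sigma^{1/2}\|_2^2\le e^2\mathcal I$.

For $k\ge2$, set $\gamma=8L+k/2$, $R=(z+Z)^{-1}$ and $M=R\Sigma R^*$. Expand the resolvent in Cauchy's formula, integrate by parts, and open the contour to a line. This gives
$$T_k=\frac{(-1)^k}{2\pi ik}\int_{\mathrm{Re}\,z=\gamma}e^z\,\mathrm{Tr}\big[(R\Sigma^{1/2}G)^k\big]\,dz .$$
On this line $\|R\|\le1/\gamma$, and completing the square gives
$$R(\mathrm{Re}\,Z)R^*=\mathrm{Re}\,R-\gamma RR^*\le I/(4\gamma).$$
Consequently
$$\mathrm{Tr}M+k\|M\|\le\frac{L^2}{\gamma^2}+\frac L{4\gamma}+\frac k{8\gamma}\le\frac1{64}+\frac1{32}+\frac14<0.3 .$$

Apply (6) with $T=V(R\Sigma^{1/2})^{\otimes k}$, where $V$ is the cyclic shift. The result is $\sum_\pi\mathrm{Tr}(M^{\otimes k}V\pi V^{-1}\pi^{-1})$. Since the centralizer of $V$ has order $k$, each permutation occurs at most $k$ times. A permutation with $m$ cycles contributes a number between $0$ and $(\mathrm{Tr}M)^m\|M\|^{k-m}$. Counting permutations by their cycles, we obtain
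$$\mathbb E\big|\mathrm{Tr}[(R\Sigma^{1/2}G)^k]\big|^2\le k\prod_{j=0}^{k-1}(\mathrm{Tr}M+j\|M\|)\le2k(\mathrm{Tr}M)^2(0.3)^{k-2}.$$
Since $R=\int_0^\infty e^{-\theta z}e^{-\theta Z}d\theta$, Plancherel's theorem gives $\int\mathrm{Tr}M\,|dz|\le2\pi\mathcal I$. Therefore $\|T_k\|_{L^2}\le ChL^2e^{8L}(0.3e)^{k/2}$. This is summable because $0.3e<1$. ∎

### 2. Upper bound in Theorem 1

Let $\chi=\chi_\eta\mathbf 1_{[y_0,y_1]}$. Since $0\le\mathrm{Tr}(I-\cos yH)\le2t^2y^2$, the bias of $X[\chi]$ is at most $t^2\int(\chi_\eta-\chi)$. This is at most $\varepsilon/4$ for suitable $1/y_0$ and $y_1$, both polynomial in $t,1/\varepsilon,1/\eta$.

Take $\lambda_p=t_pn$ with $n=C_0(\varepsilon^{-2}+\eta^{-1})$ and $C_0\ge4$. At frequency $y$ we have $\mathrm{Tr}\,\Sigma=2y^2/n$. By Lemma 3(a), the nonlinear part of the perturbed symbol has $L^2$ norm at most
$$\int_0^\infty\frac{\chi_\eta(y)}{\pi y^2}\cdot\frac{2y^2}ne^{y^2/n}\,dy\le\frac C{n\sqrt\eta}\le\frac C{\sqrt n}.$$

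The linear part is $\mathrm{Tr}[(f_\chi'(H)-\frac12)(\Delta_1-\Delta_2)]$, where
$$f'_\chi(x)-\tfrac12=\frac1\pi\int_{y_0}^{y_1}e^{-\eta y^2}\Big(\frac1y+2\eta y\Big)\sin xy\,dy .$$
The first summand is bounded by the second mean value theorem and the boundedness of the sine integral. The second is at most $1/\pi$ in absolute value. So the linear part also has norm at most $C/\sqrt n$.

By Lemma 2, the standard deviation is at most $\varepsilon/20$ for large $C_0$. The algorithm uses at most $2t_p^2n$ copies of type $p$. Its circuit is given in Section 6. ∎

### 3. Upper bound in Theorem 2

We first write a narrow probability density as a signed mixture of wider Gaussians. Let $\Gamma_v(z)=(\pi v)^{-2}e^{-|z|^2/v}$ for $z\in\mathbb C^2$.

**Lemma 4 (Gaussian mixture).** *For $Q>0$ and an integer $\ell\ge1$, there is a probability density $\sum_jc_j\Gamma_{v_j}$ with real $c_j$ such that*
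$$\frac{\ell}{4Q}\le v_j\le\frac{\ell^2}Q,\qquad\sum_j|c_j|\le e^{C\ell},\qquad\mathbb E|z|^2\le\frac CQ .$$

**Proof.** Define a polynomial $P$ by
$$P(\cos^2\theta)=\cos^2\theta\,\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^8 .$$
It has degree below $4\ell$, vanishes at $0$, and is nonnegative on $[0,1]$. By the Chebyshev recurrence, its coefficients $P_j$ satisfy $\sum_j|P_j|\le e^{C\ell}$.

Take the density proportional to $P(e^{-s})$, where $s=Q|z|^2/\ell^2$. Lebesgue measure becomes a multiple of $s\,ds$. Since $\sin^2\theta=1-e^{-s}$, we have $P(e^{-s})\ge c$ for $s\le\ell^{-2}$, and $P(e^{-s})\le C\min\{1,(\ell^2s)^{-4}\}$ for all $s$. Thus
$$m_1:=\int_0^\infty P(e^{-s})s\,ds\ge c\ell^{-4},\qquad\int_0^\infty P(e^{-s})s^2ds\le C\ell^{-6}.$$
This proves the moment bound. Expanding $P$ gives $v_j=\ell^2/(jQ)$ and $c_j=P_j/(j^2m_1)$. ∎

For $z\sim\Gamma_v$ with $v\le1/4$, define
$$\psi_v(a,b)=\mathbb E\big(|\sqrt a+z_1|^2-|\sqrt b+z_2|^2\big)_+ .$$
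Write $\xi=1+i\omega$. The formula $x_+=\frac1{2\pi}\int_{\mathbb R} e^{\xi x}\xi^{-2}d\omega$ and a Gaussian integration give
$$\psi_v(a,b)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\zeta_1a-\zeta_2b}}{\xi^2(1-v^2\xi^2)}\,d\omega,\qquad\zeta_1=\frac{-\xi}{1-v\xi},\quad\zeta_2=\frac{\xi}{1+v\xi}.\tag{8}$$
Here $|\zeta_p|^2\le\min\{2|\xi|^2,v^{-2}\}$ and $|1-v^2\xi^2|\ge3/4$. Hence
$$Y_v=\int_0^1\frac{1-u}u\int_{\mathbb R}\frac{X_{u\zeta}}{\pi\xi^2(1-v^2\xi^2)}\,d\omega\,du$$
converges and meets the growth condition of Lemma 2. It is Hermitian by the symmetry $\omega\mapsto-\omega$. Let $Y_v^0$ be its $\rho$-free version. By (2), (4) and (8),
$$\mathbb E[Y_v-Y_v^0]=2\int\big(\psi_v(a,b)-\psi_v(0,b)\big)\,d\mu.\tag{9}$$

**Lemma 5 (variance of one component).** *Let $v\le1/4$ and $\ell\ge1$. Suppose that, for $p=1,2$,*
$$\lambda_p\ge\frac2v\qquad\text{and}\qquad\lambda_p\ge\min\Big\{\frac{t_p}{(v\ell)^2},\frac D{v\ell}\Big\}.\tag{10}$$
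*Then $Y_v$ and $Y_v^0$ have standard deviation at most $e^{C\ell}\sqrt v$.*

**Proof.** Put $Z=\zeta_1A_1+\zeta_2A_2$ and $q=(v+|\xi|^{-2})^{-1}$. We have $\mathrm{Re}(1/\zeta_1)=v-|\xi|^{-2}$ and $\mathrm{Re}(1/\zeta_2)=v+|\xi|^{-2}$. Hence $\mathrm{Re}\,\zeta_1+4\ge|\zeta_1|^2/q$ and $\mathrm{Re}\,\zeta_2=|\zeta_2|^2/q$. As $A_1\le I$,
$$\mathrm{Re}(Z+4I)\ge q^{-1}\sum_p|\zeta_p|^2A_p.\tag{11}$$

We apply Lemma 3(b) to $u(Z+4I)$ and $\Sigma=u^2\sum_p|\zeta_p|^2A_p/\lambda_p$, with
$$L=2\ell,\qquad h=u\min\{1,v|\xi|^2\}.$$
The shift by $4I$ costs a factor at most $e^4$. The hypotheses hold for the following reasons.

- Since $q/\lambda_p\le1/2$, (11) gives $\Sigma\le\frac12\mathrm{Re}\,u(Z+4I)$.
- If $\lambda_p\ge t_p/(v\ell)^2$, put the $p$-th summand in $\Sigma'$. Its trace is at most $u^2\ell^2v^2|\zeta_p|^2\le h\ell^2$.
- Otherwise $\lambda_p\ge D/(v\ell)$, and we put it in $\Sigma''$. Then $uq/\lambda_p\le h\ell/D$, and (11) gives the required bound on $\Sigma''$.

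The nonlinear part of the perturbed symbol of $Y_v$ therefore has norm at most
$$e^{C\ell}\int_{\mathbb R}\min\{|\xi|^{-2},v\}\,d\omega\le Ce^{C\ell}\sqrt v .$$
The frequencies with $|\xi|^2>1/(4v)$ contribute to the linear part at most
$$C\ell\int_0^1u^{-1/2}du\int_{|\xi|^2>1/(4v)}|\xi|^{-2}d\omega\le C\ell\sqrt v .$$

For the remaining frequencies we use cancellation. At fixed $u,\omega$, the linear part of the inner integrand is $-(\pi\xi)^{-1}\sum_p\mathrm{Tr}(F_p(v)G_p)$, where
$$F_p(v)=\frac{u\zeta_p}{\xi(1-v^2\xi^2)}\,e^{-uZ}(A_p/\lambda_p)^{1/2}.$$
Keep $\lambda_p$ fixed, and replace $v$, here and in $\zeta$, by a complex $v'$ with $|v'|\le1/(4|\xi|^2)$. On this disk $F_p$ is analytic, and $|\zeta_1+\xi|,|\zeta_2-\xi|\le1/3$. So $\mathrm{Re}(Z+4I)\ge\frac12(A_1+A_2)$ there. Contractivity and (7) give $\|e^{-uZ}A_p^{1/2}\|_2^2\le C\min\{t_p,D/u\}$. By (10),
$$\|F_p(v')\|_2\le C\sqrt{u\min\{t_p,D\}/\lambda_p}\le C\ell\sqrt{uv}.$$

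The Schwarz lemma now yields $\|F_p(v)-F_p(0)\|_2\le Cv|\xi|^2\ell\sqrt{uv}$. Integrated against $d\omega/|\xi|$ over $|\xi|^2\le1/(4v)$, this is at most $C\ell\sqrt{uv}$.

Finally, $F_p(0)$ is $e^{iu\omega H}$ times a matrix independent of $\omega$. The scalar integrals $\int_{-\Omega}^\Omega e^{i\omega x}(1+i\omega)^{-1}d\omega$ are bounded uniformly in $x$ and $\Omega$, by comparison with the sine integral. So $F_p(0)$ also contributes at most $C\ell\sqrt{uv}$. Integrating against $du/u$ and applying Lemma 2 completes the proof. ∎

**Completion of the upper bound.** Take $Q=C_0r/\varepsilon^2$ and $\ell=\lceil c_0\ln r\rceil$ with $c_0\le1$. For large $C_0$ we have $Q\ge4\ell^3$, so every $v_j$ in Lemma 4 is at most $1/4$. We measure
$$Y=\sum_jc_j(Y_{v_j}-Y_{v_j}^0).$$

*Bias.* Put $\psi=\sum_jc_j\psi_{v_j}$. This is an expectation under the probability density of Lemma 4. The map $y\mapsto(a-|y|^2)_+$ is $2\sqrt a$-Lipschitz, so
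$$|\psi(a,b)-(a-b)_+|\le\mathbb E\big(2\sqrt a|z_1|+|z_1|^2+2\sqrt a|z_2|\big)\le C\big(\sqrt{a/Q}+1/Q\big).$$
We also have $|\psi(a,b)-\psi(0,b)|\le a+2\sqrt a\,\mathbb E|z_1|$. Use the first bound, at $a$ and at $0$, when $a\ge1/Q$, and the second when $a<1/Q$. For all $a,b\ge0$ this gives
$$|\psi(a,b)-\psi(0,b)-(a-b)_+|\le C\sqrt{a/Q}.$$
By (1) and (9), the bias is at most $C\sqrt{r/Q}\le\varepsilon/4$. This step uses only the rank of $\rho$.

*Variance.* Since $D\le2r$, condition (10) holds for every $v_j$ with
$$\lambda_p=16\min\{t_pQ^2/\ell^4,\ rQ/\ell^2\}.$$
Lemmas 4 and 5 bound the standard deviation by $e^{C_1\ell}/\sqrt Q$ for a universal $C_1\geq1$. Choose $c_0=1/(2C_1)$, so that $e^{C_1\ell}\le e^{C_1}\sqrt r$. For large $C_0$ the standard deviation is then at most $\varepsilon/20$. The copy counts are $2t_p\lambda_p=O(\mathcal N(r,\varepsilon/\sqrt{t_p}))$. ∎

### 4. Upper bound in Theorem 3

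The choice $\lambda_p=16t_pQ^2/\ell^4$ satisfies (10) for every $D$. The preceding estimator therefore works with $O(t_p^2r^2/(\varepsilon\ln r)^4)$ copies of type $p$. It remains to give a second estimator that uses $O(t_p^2r^2/(\varepsilon\ln r)^2)$ copies.

Put $B=C_0r/\varepsilon$, $\ell=\lceil c_0\ln r\rceil$ and $\lambda_p=t_pB^2/\ell^2$. Let $\vartheta$ be the probability density proportional to $(\sin(Bx/4)/x)^4$, and let $\chi$ be its characteristic function. Then $|\chi|\le1$, and $\chi$ vanishes outside $[-B,B]$. The derivative $f_\chi'$ is the distribution function of $\vartheta$, so $\int|f_\chi'-\mathbf 1_{x>0}|=\int|x|\vartheta\le C/B$. By Lemma 1,
$$|\mathrm{Tr}f_\chi(H)-\mathrm{Tr}f_\chi(-t\sigma)-E_t|\le Cr/B .$$

In the observable (5), replace $(-iy,iy)$ by
$$\zeta=(-iy+d_1,\ iy+d_2),\qquad d_p=4y^2/\lambda_p .$$
For large $C_0$ we have $d_p\le y$ on $[0,B]$. With $Z=\zeta_1A_1+\zeta_2A_2$, Duhamel's formula gives
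$$\|e^{-Z}-e^{iyH}\|_1\le d_1t_1+d_2t_2=8\ell^2y^2/B^2.\tag{12}$$
The mean is therefore within $C\ell^2/B$ of $\mathrm{Tr}f_\chi(H)$.

We now have $\Sigma\le\frac12\mathrm{Re}\,Z$ and $\mathrm{Tr}\,\Sigma\le4\ell^2y^2/B^2$, both for $\zeta$ and for $\bar\zeta$. Lemma 3(b), with $\Sigma''=0$, $L=2\ell$ and $h=y^2/B^2$, bounds the integrated nonlinear part by $e^{C\ell}/B$.

In the linear part, (12) shows that the coefficient of $\Delta_p$ differs from $\pm(f_\chi'(H)-\frac12)$ in operator norm by at most
$$\int_0^By^{-2}\big(d_p+8\ell^2y^3/B^2\big)dy\le C\ell^2 .$$
So the linear part has norm at most $C\ell^3/B$.

Subtract the $\rho$-free version. The resulting observable has bias at most $C(r+\ell^2)/B$ and standard deviation at most $e^{C\ell}/B$. Choosing $c_0$ small and then $C_0$ large proves the claim. ∎

### 5. Lower bounds

Let $J$ be a sufficiently large integer and let $K=\lceil2\log_2J\rceil$.

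**Lemma 6 (indistinguishable spectra).** *Let $b,w,\kappa>0$. Let $\nu_0,\nu_1$ be probability measures on $[0,\infty)\cap[b-w,b+w]$ whose first $K$ moments agree. Under hypothesis $i$, draw $x_1,\dots,x_J$ independently from $\nu_i$ and a Haar unitary $U$ on $\mathbb C^{2J}$, and put*
$$W=U\operatorname{diag}(x_1,\dots,x_J,b,\dots,b)\,U^*.$$
*For $s\ge\kappa\,\mathbb E\mathrm{Tr}W$, define $A$, $\delta$ and the state $\tau$ by*
$$A=\kappa W\oplus(s-\kappa\,\mathbb E\mathrm{Tr}W),\qquad\mathrm{Tr}A=s(1+\delta),\qquad\tau=A/\mathrm{Tr}A .$$
*Then $\mathbb E\delta^2\le\kappa^2Jw^2/s^2$. If this bound is at most $1/400$, any test that is correct with probability $0.6$ under both hypotheses needs $\Omega(sbJ/(\kappa w^2))$ copies of $\tau$.*

**Proof.** The bound on $\delta$ follows from independence. Suppose that a test uses $m\ge1$ copies, and put $\lambda=Cm/s$. With probability at least $0.98$, the state $\Phi(\lambda A)$ contains at least $m$ copies of $\tau$. It therefore suffices to show that its two averages are within $2/J$ in trace norm whenever $\lambda\kappa w^2\le bJ/4$.

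First consider one random eigenvalue. On $\mathbb C^{J+1}$, let $M_0=\lambda\kappa bI$ and $M=M_0+\lambda\kappa(x-b)|v\rangle\langle v|$, with $v$ a uniform unit vector. For two such matrices, direct summation gives
$$\mathrm{Tr}\big[\Phi(M_0)^{-1}\Phi(M)\Phi(M')\big]=\exp\Big(\frac{\lambda\kappa}b(x-b)(x'-b)|\langle v|v'\rangle|^2\Big).$$
Also $\mathbb E|\langle v|v'\rangle|^{2k}=\binom{J+k}k^{-1}\le k!/J^k$. Put $\Xi=\mathbb E_0\Phi(M)-\mathbb E_1\Phi(M)$. By Cauchy–Schwarz,
$$\|\Xi\|_1^2\le\mathrm{Tr}[\Phi(M_0)^{-1}\Xi^2]\le\sum_{k>K}\Big(\frac{\lambda\kappa}{bJ}\Big)^k\Big(\int(x-b)^k\,d(\nu_0-\nu_1)\Big)^2\le4^{1-K}.$$

Now change the laws of $x_1,\dots,x_J$ one at a time. At each step, the full ensemble is obtained from the ensemble $\Phi(M)$ by a channel that does not depend on the law being changed. This channel prepares Poisson copies for the remaining diagonal block, shuffles all registers, and applies a common Haar unitary on $\mathbb C^{2J}$. The total distance is thus at most $J2^{1-K}\le2/J$. ∎

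**Lemma 7 (two pairs of priors).** *There are pairs of probability measures on $[0,\infty)$, agreeing in their first $K$ moments, of each of the following kinds.*

*(i) For any $0<\alpha\le cK$: both are supported on $|x-1|\le2\alpha+\alpha^2$, their mean is at most $2$, and $\mathbb E_0|x-1|-\mathbb E_1|x-1|\ge c\alpha/K$.*

*(ii) Both are supported on $[0,16K^2]$ and have mean at most $C$. The measure $\nu_0$ is supported on $\{0\}\cup[3,\infty)$ and has $\nu_0(\{0\})\ge c$. The measure $\nu_1$ is supported on $[1,\infty)$ and has $\nu_1(\{1\})\ge c$.*

**Proof.** We use Jackson's kernel
$$\mathcal J(\phi)=\Big(\frac{\sin K\phi}{K\sin\phi}\Big)^4=\sum_{|k|\le2K-2}e_k\,e^{2ik\phi}.$$
It satisfies $e_k\ge0$, $\sum_ke_k=1$, $e_0\asymp1/K$ and $\mathcal J\le\min\{1,(K\sin\phi)^{-4}\}$.

(i) Give $\phi\in[0,2\pi]$ the two densities $\mathcal J(\phi)(1\mp\cos8K\phi)/(2\pi e_0)$, and put $x=(1+\alpha\sin\phi)^2$. All frequencies of $\mathcal J(\phi)\cos8K\phi$ exceed $4K$ in absolute value. Hence both densities have mass one, and the moments agree.

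Under either density, $\mathbb E\sin\phi=0$ and $\mathbb E\sin^2\phi\le C/K^2$, which bounds the mean. The coefficient of $e^{2ik\phi}$ in $|\sin\phi|$ is $-2/(\pi(4k^2-1))$, so
$$\mathbb E_0|\sin\phi|-\mathbb E_1|\sin\phi|=\frac4{\pi e_0}\sum_k\frac{e_k}{4(k+4K)^2-1}\ge\frac cK .$$
The claim follows because $|x-1|$ differs from $2\alpha|\sin\phi|$ by at most $\alpha^2\sin^2\phi$.

(ii) For $-4K<j\le4K$, put $\phi_j=j\pi/(8K)$ and place weight $\mathcal J(\phi_j)$ at the point $\sin^2\phi_j/\sin^2\phi_1$. Use even $j$ for $\nu_0$ and odd $j$ for $\nu_1$. Since $\sum_j(-1)^je^{2ik\phi_j}=0$ for $|k|<4K$, the total weights and the first $K$ moments agree.

For $j\ne0$, the $j$-th point is at most $j^2$ and its weight is at most $(4/j)^4$. Moreover $\mathcal J(\phi_0)=1$ and $\mathcal J(\phi_1)\ge c$. The points with $|j|\ge2$ are at least $4\cos^2\phi_1\ge3$. Normalizing gives the claim. ∎

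We also need a rescaling bound. For $P,W\ge0$ and $\theta\ge1$,
$$0\le\mathrm{Tr}(P-W)_+-\mathrm{Tr}(P-\theta W)_+\le(\theta-1)\mathrm{Tr}P.\tag{13}$$
To see this, test $P-\theta W$ against the positive spectral projector $\Pi$ of $P-W$, and use $\mathrm{Tr}\,\Pi W\le\mathrm{Tr}P$.

In each application below, the target falls with probability at least $0.98$ in one of two ranges more than $2\varepsilon$ apart, according to the hypothesis. An estimator then gives a test as in Lemma 6.

**Lower bounds in Theorem 2.** First let $r$ be large. Take $J=\lfloor r/2\rfloor-1$, $\kappa=1/(4J)$, and the priors (i) with $\alpha=C_2K\varepsilon$. These priors exist once $\varepsilon_0$ is small in terms of $C_2$. Put $w_0=2\alpha+\alpha^2$ and $w=2w_0$.

For the copies of $\sigma$, choose $s=t$ and $b=\min\{t,1+w_0\}$. Then $\kappa\,\mathbb E\mathrm{Tr}W\le(2+t)/4\le t$, as required. In dimension $2J+2\le r$, set
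$$\sigma=\tau\oplus0,\qquad\rho=\kappa I_{2J}\oplus0\oplus\tfrac12 .$$
By (13),
$$E_t=\tfrac12+\kappa\sum_j(1-x_j)_++O(|\delta|).$$
For large $C_2$, the two means of the middle term differ by at least $c\alpha/K\ge4\varepsilon$. That term and $\delta$ have standard deviation $O(w/\sqrt J)=O(\varepsilon K^2/\sqrt J)$, which is negligible compared with $\varepsilon$ for large $r$. Lemma 6 gives the lower bound
$$c\,\frac{tbJ^2}{w_0^2}\ge c'J^2\min\Big\{\frac t{\alpha^2},\frac{t^2}{\alpha^4}\Big\}\asymp\mathcal N(r,\varepsilon/\sqrt t).$$
For the inequality, use $b\ge1$ when $\alpha\le1$, and $b\ge\min\{t,\alpha^2\}$ when $\alpha>1$.

For the copies of $\rho$, choose $s=b=1$, $\rho=\tau\oplus0$ and $t\sigma=\kappa I_{2J}\oplus0\oplus(t-\frac12)$. Then $E_t$ is a constant plus $\kappa\sum_j(x_j-1)_++O(|\delta|)$. The same argument gives the bound $cJ^2/w_0^2\asymp\mathcal N(r,\varepsilon)$.

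For bounded $r$, two-point tests suffice. If $\sigma=\operatorname{diag}(0,1)$ and $\rho=\operatorname{diag}(\theta,1-\theta)$, then $E_t=\theta$. If $\rho=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(\theta/t,1-\theta/t)$, then $E_t=1-\theta$. For $\theta\in\{\frac12,\frac12-3\varepsilon\}$, the relative entropies per copy are $O(\varepsilon^2)$ and $O(\varepsilon^2/t)$. This forces $\Omega(\varepsilon^{-2})$ copies of $\rho$ and $\Omega(t\varepsilon^{-2})$ copies of $\sigma$. ∎

The two remaining bounds use the priors (ii), with $b=1$, $w=16K^2$, $s=t$ and $J=\lfloor ct/\kappa\rfloor$. Here $c$ is small enough that $\kappa\,\mathbb E\mathrm{Tr}W\le t$. Then $\mathbb E\delta^2=O(K^4/J)$. For large $J$, Lemma 6 shows that a test needs
$$\Omega\Big(\frac{t^2}{\kappa^2\ln^4(t/\kappa)}\Big)\ \text{copies}.\tag{14}$$

**Lower bound in Theorem 3.** Take $\kappa=C_3\varepsilon/(r-1)$. For small $\varepsilon_0$, the integer $J$ is large and $2J\ge r$. Fix a projector $P$ of rank $r-1$ on $\mathbb C^{2J}$, and set
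$$\sigma=\tau\oplus0,\qquad\rho=\kappa P\oplus0\oplus(1-C_3\varepsilon).$$
By (13),
$$E_t=1-C_3\varepsilon+\kappa\,\mathrm{Tr}(P-W)_++O(C_3\varepsilon|\delta|).$$

Under $\nu_1$ we have $W\ge I$, so $\mathrm{Tr}(P-W)_+=0$. Under $\nu_0$, the kernel projector $\Pi$ of $W$ has rank at least $cJ$ with probability tending to one, and $\mathrm{Tr}(P-W)_+\ge\mathrm{Tr}P\Pi$. Given its rank, $\Pi$ is Haar distributed, and each diagonal entry is a beta variable with variance at most $1/J$. So $\mathrm{Tr}P\Pi/(r-1)$ has mean at least $c/2$ and standard deviation at most $J^{-1/2}$.

Choosing $C_3$ large and then $\varepsilon_0$ small separates the two ranges of $E_t$ by more than $2\varepsilon$. Now (14) is the claimed bound. ∎

**Lower bounds in Theorem 1.** Put $\varphi(x)=-g_\eta(-x)=\frac x2\operatorname{erfc}(x/2\sqrt\eta)$. If $\rho$ is pure and orthogonal to $\sigma$, then
$$E_t^{(\eta)}=g_\eta(1)-\mathrm{Tr}\,\varphi(t\sigma).$$
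If $\sigma$ is pure and orthogonal to $\rho$, then $E_t^{(\eta)}=g_\eta(-t)+1-\mathrm{Tr}\,\varphi(\rho)$. So it suffices to treat $\mathrm{Tr}\,\varphi(t\sigma)$, since the case $t=1$ gives the bound for $\rho$.

First let $\sigma=\theta\oplus(1-\theta)I_d/d$. As $d\to\infty$, the target tends to $\varphi(t\theta)+t(1-\theta)/2$. For $\theta\ge1/2$, its derivative in $\theta$ is at most $-\frac t2\operatorname{erf}(1/4)$. An estimator must therefore distinguish $\theta=\frac12$ from $\theta=\frac12+C\varepsilon/t$, which takes $\Omega(t^2/\varepsilon^2)$ copies. This also covers the second term of the theorem when $t/\sqrt\eta$ is bounded.

Otherwise take $\sigma=\tau$ and $\kappa=C_4\sqrt\eta$. The ratio $\sup_{x\ge3}\varphi(\kappa x)/\varphi(\kappa)$ tends to zero as $C_4\to\infty$. Thus, for a fixed large $C_4$,
$$\mathbb E_1\varphi(\kappa x)-\mathbb E_0\varphi(\kappa x)\ge c\sqrt\eta .$$
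For $x\ge0$, both $\varphi(x)$ and $|x\varphi'(x)|$ are at most $C\sqrt\eta$. Hence, on the event $|\delta|\le1/2$,
$$\mathrm{Tr}\,\varphi(t\sigma)=\text{const}+\sum_j\varphi(\kappa x_j)+O(|\delta|J\sqrt\eta).$$
The two means of the sum differ by at least $cJ\sqrt\eta\asymp t$, while the fluctuations are $O(K^2\sqrt{J\eta})$. For large $J$ and small $\varepsilon_0$, the ranges are separated by more than $2\varepsilon$. Then (14) gives the second term. ∎

### 6. Circuit identities

Let $S_{ij}$ swap registers $i$ and $j$. For real $\theta$,
$$I+i\theta S_{ij}=\sqrt{1+\theta^2}\;e^{i\arctan(\theta)S_{ij}}.\tag{15}$$

**The circuit for Theorem 1.** Number the registers in a uniformly random order. Then
$$X_\zeta=\mathbb E_{\rm order}\sum_iw_i\prod_{j>i}(I+w_jS_{ij}).$$
Indeed, each nonempty set of registers occurs once in the expansion, with a uniformly random cycle on it, as in (3).

If the algorithm has not aborted, then at frequency $y$ we have $\sum_j|w_j|\le4ty$ and $\sum_j|w_j|^2\le4y^2/n$. By (15), $X[\chi]$ is a linear combination of products of partial SWAPs, with total absolute weight at most
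$$t+\int_{y_0}^{y_1}\frac{\chi_\eta(y)}{\pi y^2}\,4ty\,e^{2y^2/n}\,dy .$$
Since $n\ge4/\eta$, this weight is polynomially bounded. So is the norm of the $y$-derivative of the integrand in (5). A grid of polynomial size therefore approximates $X[\chi]$ to any inverse-polynomial accuracy.

The random order can be implemented coherently by $O((N_1+N_2)^2)$ controlled register swaps. A linear combination of unitaries then gives a block-encoding of $X[\chi]$ with polynomial size and normalization. From such an encoding, $e^{i\theta X[\chi]}$ can be implemented for polynomially bounded $\theta$, with inverse-polynomial error, by polynomially many gates [18]. Phase estimation thus measures $X[\chi]$ to within $\varepsilon/4$ with failure probability at most $0.01$. This fits within the error budget. ∎

**Proof of Proposition 1.** Constants here may depend on $t$. We start from the representation used in [5],
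$$E_t^{(\eta)}=\frac{1-t}2+\frac1\pi\int_0^\infty\frac{e^{-\eta y^2}}y\,\mathrm{Im}\,\mathrm{Tr}\big[(\rho-t\sigma)e^{iyH}\big]\,dy .$$
Given $y$, put $\nu=(1+t^2)(y+y^2)$ and draw $N\sim\mathrm{Poisson}(2\nu)$. Each of $N$ fresh copies $\tau_j$ is $\rho$ or $\sigma$ with equal probability, and receives the weight $w_j=iy/\nu$ or $w_j=-ity/\nu$ accordingly. For a working state $\tau_0\in\{\rho,\sigma\}$, tracing out the fresh copies in turn gives
$$\mathbb E\,\mathrm{Tr}\Big[\prod_j(I+w_jS_{0j})\ \tau_0\otimes\tau_1\otimes\cdots\otimes\tau_N\Big]=\mathbb E\,\mathrm{Tr}\Big[\tau_0\prod_j(I+w_j\tau_j)\Big]=\mathrm{Tr}(\tau_0e^{iyH}).$$

By (15), the imaginary part is the mean of a Hadamard-test outcome multiplied by $\prod_j(1+|w_j|^2)^{1/2}$. We output zero when $N=0$, which does not change this mean. The second moment is
$$e^{y/(1+y)}-e^{-2\nu}=O(\min\{y,1\}).$$

Draw $y$ with density proportional to $e^{-\eta y^2}\min\{\sqrt y,1\}/y$, choose $\tau_0$ uniformly, and reweight. The normalizing constant is $\Theta(\ln(2/\eta))$. This gives variance $O(\ln^2(2/\eta))$ and $\mathbb EN=O(1/\eta)$.

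Given $N$, a fault occurs with probability at most $\gamma N$. By Cauchy–Schwarz, faults change the conditional mean at $y$ by $O(\gamma(y+y^2))$. Integrating against $e^{-\eta y^2}dy/y$ gives $O(\gamma/\eta)$. ∎
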